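\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\sw}{^{\mathrm{sw}}}
\newcommand{\st}{^{\mathrm{st}}}
\allowdisplaybreaks

\title{Difference-in-Differences without Stayers on a Map:\\ Optimal Rates for the Estimator and its Placebo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When every unit's treatment changes in every period, a difference-in-differences has no exact control group. De Chaisemartin, D'Haultf\oe{}uille and Vazquez-Bare (2024, hereafter CDV) use as controls the quasi-stayers, whose treatment barely changes. With $n$ independent units, they argue that an average slope can then be estimated at the rate $n^{2/5}$. They conjecture that the corresponding pre-trend placebo may converge more slowly still, and they turn to a parametric model. But the units that motivate the problem are counties, which share their weather and their shocks with their neighbors. What does the lack of stayers cost with such data?

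We find the minimax rate of the estimator, of its placebo and of their versions robust to lagged effects, for any number $m$ of independent regions and any number $N$ of units per region. There are three conclusions. First, CDV's conjecture is true with independent units, whatever the method: with two derivatives, the placebo's optimal rate is $n^{1/3}$. Second, on a two-dimensional map the conjecture holds if and only if $N/\sqrt m\to0$. Once $N$ is of order $\sqrt m$ or larger, the estimator and the placebo both converge as fast as in a correctly specified linear model. Third, that parametric rate can be attained even when no point of the map is a stayer and the share of regions containing a quasi-stayer vanishes. This is done by linking switchers to quasi-stayers through a chain of comparisons between neighbors, and we give the exact condition under which it is possible.

\section{Set-up, assumptions and parameters of interest}

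A region is a copy of $[0,1]^p$, with $p=2$ for a map. It contains $N=q^p$ units, located on $\X=\{(j-1/2)/q:j=1,\dots,q\}^p$. There are $m\ge2$ regions and $n=mN$ units. Let $D_t$ and $Y_t$ be the treatment and the outcome at period $t$, and let $\Delta$ denote first differences. Fix $k\ge1$, the number of treatment changes that must be zero for a unit to be a valid control. Let
$$Z=(Z_1,\dots,Z_k)=(\Delta D_2,\Delta D_1,\dots,\Delta D_{3-k}),\qquad W=(D_1,Z),$$
and let $R$ be an outcome evolution, specified below. We write $W_i(x)$ and $R_i(x)$ for their values at location $x$ of region $i$, and drop $i$ or $x$ when convenient. Let $\W=[0,1]\times[-1,1]^k$, and let $M\ge1$ be a constant.

\begin{hyp}\label{h:samp} (Sampling)
Regions are i.i.d. We observe $(W_i(x),R_i(x))$ for $i\le m$ and $x\in\X$.
\end{hyp}

\begin{hyp}\label{h:field} (Smooth treatment field with overlap)
\begin{enumerate}
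\item $x\mapsto W(x)$ is twice continuously differentiable on $[0,1]^p$. It and its first two differentials are bounded in norm by $M$.
\item For all $x\in[0,1]^p$, $W(x)$ has a density $f_x\le M$, and $f_x\ge1/M$ on $\W$.
\item For all $x\ne y$ in $[0,1]^p$, $(W(x),W(y))$ has a density $f_{xy}\le M|x-y|^{-k-1}$. Moreover, $f_{xy}(w,w')\ge M^{-1}|x-y|^{-k-1}$ if $w,w'\in\W$ and $|w-w'|\le|x-y|/M$.
\end{enumerate}
\end{hyp}
By Point 2, almost surely no unit is a stayer. Point 3 says that the level of the field and its spatial difference quotients are jointly non-degenerate. The densities are unknown and need not be continuous. As an example, let $W(x)=A+Gx+U(x)$, where $U$ is any field with two bounded continuous derivatives. The assumption holds if, given $U$, the density of $(A,G)$ is bounded above and below on its support, a product of centered boxes, with that of $G$ large and that of $A$ larger.

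Fix an integer $s\ge2$ and $\nu\in[0,1]$ with $s>1+\nu$. Let $\G$ be the set of $C^s$ functions on $\W$ whose partial derivatives of orders $0$ to $s$ are bounded by one. Let $\|\cdot\|_4$ be the $L^4$ norm conditional on the region's treatment field.

\begin{hyp}\label{h:out} (Smooth mean, spatially dependent shocks)
$R(x)=g(W(x))+\eta(x)+\varepsilon(x)$, where the restriction of $g/M$ to $\W$ belongs to $\G$. Given the treatment field, $\eta$ and $\varepsilon$ have mean zero, the $(\varepsilon(x))_{x\in\X}$ are independent, and
$$\|\varepsilon(x)\|_4\le M,\qquad\|\eta(x)\|_4\le M,\qquad\|\eta(x)-\eta(y)\|_4\le M|x-y|^\nu\quad(x\neq y).$$
\end{hyp}
With $\nu=0$, dependence within a region is unrestricted, as with clustered standard errors. A Gaussian field with exponential covariance has $\nu=1/2$. CDV's sampling scheme is the case $N=1$. In that case, our proofs use only the boundedness of $W$ and Point 2 from Assumption \ref{h:field}.

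\medskip
Let $W\sw=(D_1,Z_1,0,\dots,0)$, $W\st=(D_1,0,\dots,0)$ and $S=\mathrm{sgn}(Z_1)1\{W\sw\in\W\}$. Let $\bar E$ be the expectation for a unit drawn uniformly from a region. Our parameter is
$$\theta=\frac{\lambda(g)}{\mu},\qquad\text{with}\quad\lambda(F)=\bar E\big[S\{F(W\sw)-F(W\st)\}\big],\quad\mu=\bar E[SZ_1].$$
The indicator in $S$ restricts attention to units for which overlap holds. Three cases are of interest.
\begin{itemize}
\item \emph{The treatment effect}: $k=1$ and $R=\Delta Y_2$. Under CDV's assumptions (static and Lipschitz potential outcomes, parallel trends), $g(W)-g(W\st)=E[Y_2(D_2)-Y_2(D_1)|W]$. Then $\theta$ is their weighted average of slopes (WAOSS) among these units.
\item \emph{The placebo}: $k=2$ and $R=\Delta Y_1$. Then $\theta$ compares the pre-trends of switchers and quasi-stayers at $\Delta D_1=0$. It is zero if $E[Y_1(D_1)-Y_0(D_1)|W]$ depends only on $D_1$. CDV describe this comparison in words; we aggregate it with the same weights as the WAOSS.
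\item \emph{Lagged effects}. If $L$ lags of the treatment affect the outcome, the same comparisons must be made among units whose treatment was constant for $L$ more periods (see de Chaisemartin et al., 2026, for designs with stayers). Thus $k=L+1$ for the effect and $k=L+2$ for its placebo.
\end{itemize}

The last assumption is used for lower bounds only.
\begin{hyp}\label{h:unb} (Unbalanced switchers)
$|\bar E[S\psi(D_1)]|\ge1/M$ for some $C^s$ function $\psi:\R\to\R$ whose derivatives of orders $0$ to $s$ are bounded by one.
\end{hyp}
It rules out $\bar E[S|D_1]=0$, a case in which the controls drop out of $\theta$.

\section{Nonparametric estimation and optimal rates}

We estimate $\theta$ by a weighted sum of outcome evolutions. Let $(\one_x)_{x\in\X}$ be the canonical basis of $\R^\X$. For a vector $v\in\R^\X$ of weights in one region, let
$$\|v\|_\nu=\min\Big\{\sum_x|\alpha_x|+\sum_{x\ne y}|\beta_{xy}||x-y|^\nu:\ v=\sum_x\alpha_x\one_x+\sum_{x\ne y}\beta_{xy}(\one_x-\one_y)\Big\}$$
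and $\|v\|^2=\|v\|_\nu^2+\sum_xv_x^2$. This norm bounds the noise in $\sum_xv_xR(x)$, and its first term is small for contrasts between neighbors. Throughout, units with $W(x)\notin\W$ get weight zero, and $v(F)=\sum_xv_xF(W(x))$.

Let $\widehat\lambda$ and $\widehat\mu$ be the sample counterparts of $\lambda$ and $\mu$. For weights $\omega=(\omega_1,\dots,\omega_m)$, let
$$B(\omega)=\sup_{F\in\G}\Big|\sum_i\omega_i(F)-\widehat\lambda(F)\Big|,\qquad V(\omega)=\Big(\sum_i\|\omega_i\|^2\Big)^{1/2}.$$
Let $\widehat\omega$ minimize the strictly convex function $B^2+V^2$, and let
$$\widehat\theta=\frac1{\widehat\mu}\sum_{i,x}\widehat\omega_{ix}R_i(x),$$
with $\widehat\theta=0$ if $\widehat\mu=0$. Choosing weights to trade off worst-case bias and variance follows Donoho (1994) and Armstrong and Koles\'ar (2018). The estimator depends on $(s,\nu)$, but requires no bandwidth, no density estimator and no knowledge of $M$.

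Let $a=\max(k-p-2\nu,0)$, and define
\begin{equation}\label{e:rate}
r=n^{-\frac s{2s+k}}+\begin{cases}
m^{-1/2}&\text{if }k\le p\text{ or }k<p+2\nu,\\
(\log m/m)^{1/2}&\text{if }k=p+2\nu\text{ and }\nu>0,\\
m^{-\frac s{2s+a}}&\text{if }k>p+2\nu.
\end{cases}
\end{equation}

\begin{thm}\label{t:main}
There are positive constants $c$ and $C$, depending only on $(p,k,s,\nu,M)$, such that the following holds for all $m$ and $N$.
\begin{enumerate}
\item If Assumptions \ref{h:samp}-\ref{h:out} hold, $P(|\widehat\theta-\theta|>Tr)\le C/T+C/m$ for all $T>0$.
\item Fix any law of the treatment field satisfying Assumptions \ref{h:field} and \ref{h:unb}, and any $\delta\in(0,1)$. There are two laws $P_0$ and $P_1$ of the sample, with that treatment law and satisfying Assumptions \ref{h:samp} and \ref{h:out}, such that $g=0$ under $P_0$, $|\theta|\ge c\delta r$ under $P_1$, and the total variation distance between $P_0$ and $P_1$ is at most $\delta$.
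\end{enumerate}
\end{thm}
Hence $r$ is the minimax order of the error, logarithm included, for each such design. Indeed, every estimator errs by at least $c\delta r/2$ with probability at least $(1-\delta)/2$ under $P_0$ or $P_1$. Also, a level-$\alpha$ test of parallel pre-trends has power at most $\alpha+\delta$ against a placebo of that size. For $p=s=2$, the theorem gives:

\begin{center}
\begin{tabular}{llll}
\toprule
Parameter&$k$&Independent units&Units on a map\\
\midrule
WAOSS&1&$n^{-2/5}$&$n^{-2/5}+m^{-1/2}$\\
Placebo; effect with one lag&2&$n^{-1/3}$&$n^{-1/3}+m^{-1/2}$\\
Placebo with one lag, $\nu>1/2$&3&$n^{-2/7}$&$n^{-2/7}+m^{-1/2}$\\
Placebo with one lag, $\nu=1/2$&3&$n^{-2/7}$&$n^{-2/7}+(\log m/m)^{1/2}$\\
Placebo with one lag, $\nu<1/2$&3&$n^{-2/7}$&$n^{-2/7}+m^{-2/(5-2\nu)}$\\
\bottomrule
\end{tabular}
\end{center}

The benchmark on a map is $m^{-1/2}$. As the proof shows, it cannot be improved even in a linear model with a random slope per region, and having stayers would not help in that model. Thus spatial dependence does not make estimation more precise. What it can remove is the additional loss from having neither stayers nor a parametric model.

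\begin{cor}\label{c:conj}
Let $p=s=2$ and $m\to\infty$, and suppose that Assumptions \ref{h:samp}-\ref{h:unb} hold.
\begin{enumerate}
\item The ratio of the placebo's minimax error to that of the WAOSS tends to infinity if and only if $N/\sqrt m\to0$.
\item Let $N=1$ and $\delta\in(0,1)$. There are two static, Lipschitz models for periods $0$, $1$ and $2$ whose samples are within total variation distance $\delta$ and whose WAOSS differ by at least $c\delta n^{-1/3}$. Parallel trends holds throughout in the first. In the second, it is violated in the same way from period $0$ to $1$ as from period $1$ to $2$.
\end{enumerate}
\end{cor}
Point 1 settles CDV's conjecture. Point 2 shows why it matters. With independent units, a persistent differential trend can escape every test while causing a bias much larger than the estimator's $n^{-2/5}$ error.

\medskip
To see where \eqref{e:rate} comes from, note that a stayer solves $k$ equations in $p$ spatial coordinates. On a map, the locations with $\Delta D_2=0$ typically form curves. Those with $\Delta D_2=\Delta D_1=0$ are the points where two curves cross. In both cases the share of \emph{units} with $|Z|\le u$ vanishes with $u$, but with enough units the share of \emph{regions} containing one does not.

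If $k>p$, almost surely no location is a stayer, and the share of such regions is at most of order $u^{k-p}$. Now compare a unit with $|Z|\approx u$ to a neighbor with $|Z|\approx u/2$. Their distance is of order $u$, so the difference between their spatial shocks has a variance of order $u^{2\nu}$. Averaging such comparisons estimates the change in $g$ between the two scales, with a variance of order $u^{2\nu+p-k}/m$. Adding these changes over $u=1,1/2,1/4,\dots$ leads to the stayers, with fewer regions contributing at each step. The series of variances converges exactly when $k<p+2\nu$. The lower bound hides part of the signal at every scale, and shows that nothing does better than this chain.

\medskip
Earlier rates for quasi-stayer estimators concern independent units; besides CDV, see Graham and Powell (2012), Sasaki and Ura (2021) and Chen, Jin and Ren (2026). The first term in \eqref{e:rate} is of the type found by Stone (1980). Shimizu (2024) studies kernel regression with clusters small enough for the i.i.d.\ rate to persist. The case $k<p$ is analogous to two known phenomena: the transition to a parametric rate with densely sampled curves (Cai and Yuan, 2011; Dette and Hu, 2026), and the parametric rates of kernel estimators in continuous time (Castellana and Leadbetter, 1986; Bosq, 1997). The latter rest on an integrability condition on $f_{xy}$ that fails here for $k\ge p$. With $k=p=1$, Sk\"old and H\"ossjer (1999) find an extra logarithm in the variance of kernel density estimators. Druckenmiller and Hsiang (2018) difference neighbors in linear models, and telescoping over scales is the principle of multilevel Monte Carlo (Giles, 2008). To our knowledge, the threshold $p+2\nu$ and the rates at and beyond it are new.

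\section{Inference and robustness at the parametric rate}

Ordinary clustered standard errors can be used in the parametric regime. As maps are often observed in full, we consider inference on $\theta_m=\widehat\lambda(g)/\widehat\mu$, the version of $\theta$ that averages over the observed treatments. It differs from $\theta$ by $O_P(m^{-1/2})$. Let $\widetilde\omega$ minimize
$$V(\omega)^2+(\log m)^2\Big\{B(\omega)^2+\max_i\|\omega_i\|^2\Big\},$$
and let $\widetilde\theta$ be the corresponding estimator. Let $\sigma_m^2$ be the variance of $\widehat\mu\widetilde\theta$ given the treatment fields, and let
$$\widehat\sigma^2=\sum_i\Big(\sum_x\widetilde\omega_{ix}\{R_i(x)-\widehat g(W_i(x))\}\Big)^2.$$
Here $\widehat g$ is any estimator such that $\widehat g-g$ and its gradient tend to zero in probability, uniformly on $\W$. No rate is required, so a spline regression using one unit per region is enough.

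\begin{thm}\label{t:clt}
Suppose that Assumptions \ref{h:samp}-\ref{h:out} hold, that $k\le p$ or $k<p+2\nu$, and that $m\to\infty$ with $N\ge m^{k/(2s)+\gamma}$ for some $\gamma>0$. Then $m\sigma_m^2=O_P(1)$. If also $1/(m\sigma_m^2)=O_P(1)$,
$$\widehat\mu(\widetilde\theta-\theta_m)/\widehat\sigma\stackrel d\longrightarrow\mathcal N(0,1).$$
The last condition holds if $\eta(x)$ contains an additive term $\xi Z_1(x)$, where the regional slope $\xi$ is independent of everything else and has a fixed positive variance.
\end{thm}
For the WAOSS and its placebo on a map one can take $\nu=0$, so no model of dependence within regions is needed.

\medskip
Assumption \ref{h:out} restricts effect heterogeneity. Average slopes must be smooth in a unit's treatments, and cannot depend further on those of its neighbors. With more units per region, this restriction can be dropped. Let $R^*$ be the evolution at a constant treatment: $R^*=Y_2(D_1)-Y_1(D_1)$ if $k=1$, and $R^*=Y_1(D_1)-Y_0(D_1)$ if $k=2$.

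\begin{thm}\label{t:het}
Let $p\ge2$, $k\in\{1,2\}$ and $N\ge m^{k/2}$. Suppose that Assumptions \ref{h:samp}-\ref{h:field} hold, and that Assumption \ref{h:out} holds with $\nu=0$ for $R^*$ instead of $R$. Suppose also that potential outcomes are static and $\overline Y(x)$-Lipschitz, with $E[\overline Y(x)^2|W(\cdot)]\le M$.
\begin{enumerate}
\item If $k=1$ and $g$ depends only on $D_1$ (parallel trends), the WAOSS can be estimated with error $O_P(m^{-1/2})$.
\item If $k=2$, the placebo $\lambda(g)/\mu$ can be estimated with error $O_P(m^{-1/2})$.
\end{enumerate}
\end{thm}
The estimators, given in the proof, restrict the weights to units with $|Z_k|\le m^{-1/2}$.

\section{Implications for the application}

CDV use the $n=2{,}342$ US counties of Desch\^enes and Greenstone (2012). We do not re-estimate their model, but \eqref{e:rate} gives orders of magnitude. With $s=2$, its first term equals $0.045$ for the WAOSS, $0.075$ for the placebo and $0.109$ for the placebo with one lag. If weather and shocks are dependent over areas the size of a state, $m$ is about $48$ and $m^{-1/2}\approx0.144$, which exceeds all three. More generally, the placebo's term is below $m^{-1/2}$ as long as $m\le n^{2/3}\approx176$. These figures ignore constants, and they presume that the treatment changes are spread around zero, as Assumption \ref{h:field} requires. They suggest that in such data, precision is limited by the number of independent regions rather than by the lack of stayers.

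\section*{Appendix A: proof of Theorem \ref{t:main}}

Constants $c$ and $C$ depend only on $(p,k,s,\nu,M)$ and may change from line to line. We write $|v|$ and $|v|_1$ for the Euclidean and $\ell_1$ norms, so that $\|v\|\le\sqrt2|v|_1$. Since $\widehat\omega$ minimizes $B^2+V^2$, the main task is to exhibit some weights for which $B$ and $V$ are of order $r$. These weights may depend on the unknown densities and on the field between the units.

\subsection*{A.1 Preliminary bounds}

Let $v$ be a function of the treatment fields. Minkowski's inequality for $\eta$ and independence for $\varepsilon$ give
\begin{equation}\label{e:noise}
\Big\|\sum_xv_x\{\eta(x)+\varepsilon(x)\}\Big\|_4\le C\|v\|.
\end{equation}
Next, let $F$ be bounded by one and $b^{-1}$-Lipschitz on $\W$, with $b\le1$. Extend it to $\R^{k+1}$ by projecting on $\W$. Then $|F(W(x))-F(W(y))|\le C\min(1,|x-y|/b)\le Cb^{-\nu}|x-y|^\nu$, so
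\begin{equation}\label{e:lip}
|v(F)|\le Cb^{-\nu}\|v\|_\nu.
\end{equation}

For $0\le j\le k$ and $u\in(0,1]$, let $H_{j,u}$ be $u^{-j}$ times the indicator of the points of $\W$ whose last $j$ coordinates lie in $[-u,u]$. Let $\Lambda_u=H_{k-1,u}+H_{k,u}$. Then $\int\Lambda_u\le C$, $\Lambda_u\le2u^{-k}$ and $\Lambda_{u/2}\le2^k\Lambda_u$. For all $F\ge0$ and all $x,y$,
\begin{equation}\label{e:two}
E[F(W(x))H_{j,u}(W(y))]\le C(|x-y|\vee u)^{-j}\int F.
\end{equation}
This is immediate if $x=y$. Otherwise, let $\rho=|x-y|$. Then $W(y)$ lies in the ball of radius $M\rho$ around $W(x)$, the integral of $H_{j,u}$ over that ball is at most $Cu^{-j}(\rho\wedge u)^j\rho^{k+1-j}$, and $f_{xy}\le M\rho^{-k-1}$. The same argument gives \eqref{e:two} for $j=k+1$, if $H_{k+1,u}$ is $u^{-k-1}$ times the indicator of any set of diameter at most $Cu$.

Finally, isolating the term $y=x$ and comparing the others with an integral, we get for $j\ne p$
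\begin{equation}\label{e:sum}
\frac1N\sum_{y\in\X}(|x-y|\vee u)^{-j}\le C\Psi_j(u),\qquad\Psi_j(u):=1+u^{p-j}+\frac1{Nu^j}.
\end{equation}
For $j=p$, the same holds with an extra factor $\log(e/u)$.

\subsection*{A.2 Smoothing the parameter}

Write $\lambda=\lambda^{k-1}-\lambda^k$, with $\lambda^{k-1}(F)=\bar E[SF(W\sw)]$ and $\lambda^k(F)=\bar E[SF(W\st)]$. The signed measure $\lambda^j$ has a bounded density on the slice of $\W$ where the last $j$ coordinates vanish.

Let $K$ be the reproducing kernel of the polynomials of degree less than $s$ in $L^2(\W)$, set to zero outside $\W^2$. For $w\in\W$ and $u\in(0,1]$, let
$$K_{w,u}(w')=u^{-k-1}K\big(w,w+(w'-w)/u\big).$$
This function is bounded by $Cu^{-k-1}$, integrates to one, and is supported on $(1-u)w+u\W\subset\W$. By Taylor's formula, $|\int K_{w,u}F-F(w)|\le Cu^s$ for $F\in\G$. Let $\lambda^j_u=\int K_{w,u}\,\lambda^j(dw)$ and $\lambda_u=\lambda_u^{k-1}-\lambda_u^k$. Since $|\lambda^j|$ gives mass at most $Cu^{k+1-j}$ to a ball of radius $Cu$,
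\begin{equation}\label{e:smooth}
\int|K_{w,u}(w')|\,|\lambda^j|(dw)\le CH_{j,u}(w'),\qquad\sup_{F\in\G}\Big|\int\lambda_uF-\lambda(F)\Big|\le Cu^s.
\end{equation}

\subsection*{A.3 Weights in one region}

The first lemma weights quasi-stayers directly. It discards places where they are unusually concentrated, which avoids the logarithm in \eqref{e:sum}.

\begin{lem}\label{l:direct}
For $h\in(0,1]$, there are weights $v$, depending only on the region's field, such that $E[v(F)]=\int\lambda_hF$ for all bounded $F$,
$$|v_x|\le CN^{-1}\Lambda_h(W(x)),\qquad|v|_1\le C\Psi_k(h),\qquad E|v|_1^2\le C\Psi_k(h).$$
\end{lem}
\emph{Proof.} Fix $j\in\{k-1,k\}$ and let $H=H_{j,h}$. Consider the event
$$\mathcal E_x=\Big\{\frac1N\sum_{y\in\X:|y-x|\le\rho_0}H(W(y))\le C_1\Psi_j(h)\Big\}.$$
We claim that there are constants $\rho_0$ and $C_1$ such that, for all Borel sets $A\subset\{H>0\}$,
\begin{equation}\label{e:claim}
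P(W(x)\in A,\ \mathcal E_x^c)\le\mathrm{vol}(A)/(2M).
\end{equation}
If $N=1$, $\mathcal E_x$ always holds for $C_1\ge1$. If $j\ne p$, the claim follows from Markov's inequality and \eqref{e:two}-\eqref{e:sum}, with $F$ the indicator of $A$.

Suppose that $j=p$. Let $\widetilde Z$ be the last $p$ coordinates of $W$, and let $\varsigma$ be the smallest singular value of $\nabla\widetilde Z(x)$. Fix $\delta\in(0,1)$ and a $\delta$-net of the unit sphere of $\R^p$ with at most $C\delta^{1-p}$ points. If $\varsigma<\delta$, some $e$ in the net satisfies $|\nabla\widetilde Z(x)e|\le(1+M)\delta$. Let $\rho=\min(\delta,1/(2q))$ and $y=x+\rho e\in[0,1]^p$. Then $|\widetilde Z(y)-\widetilde Z(x)|\le C\delta\rho$ and $|W(y)-W(x)|\le M\rho$. So $W(y)-W(x)$ lies in a fixed set of volume at most $C\delta^p\rho^{k+1}$. By the upper bound on $f_{xy}$ and a union bound,
$$P(W(x)\in A,\ \varsigma<\delta)\le C\delta\,\mathrm{vol}(A).$$
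Choose $\delta$ so that $C\delta\le1/(2M)$, and let $\rho_0=\delta/M$. If $\varsigma\ge\delta$ and $|y-x|\le\rho_0$, Taylor's formula gives $|\widetilde Z(y)-\widetilde Z(x)|\ge\delta|y-x|/2$. If moreover $H(W(x))$ and $H(W(y))$ are positive, then $|y-x|\le Ch$. There are at most $C(1+Nh^p)$ such units $y$, so $\mathcal E_x$ holds for $C_1$ large enough. This proves \eqref{e:claim}.

Let $\widetilde f_x$ be the density of the measure $P(W(x)\in\cdot\,,\mathcal E_x)$. By \eqref{e:claim}, we may take $\widetilde f_x\ge1/(2M)$ on $\{H>0\}$. Set
$$v_x^j=N^{-1}1\{\mathcal E_x\}\,\lambda_h^j(W(x))/\widetilde f_x(W(x)),$$
with $0/0=0$. Then $E[v^j(F)]=\int\lambda_h^jF$, and $|v^j_x|\le CN^{-1}1\{\mathcal E_x\}H(W(x))$ by \eqref{e:smooth}. Split the region into at most $C$ cells of diameter at most $\rho_0$. In each cell, either all weights are zero or some $\mathcal E_x$ holds. Hence $|v^j|_1\le C\Psi_j(h)\le C\Psi_k(h)$. Take $v=v^{k-1}-v^k$. The last bound follows from $E|v|_1\le C$. $\Box$

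\medskip
The second lemma builds the chain. Let $C_0=2M\,\mathrm{diam}(\W)$ and $u_l=2^{-l}/(4C_0)$ for $l\ge0$.

\begin{lem}\label{l:chain}
Suppose that $k>p$, $\nu>0$ and $u_J\ge1/q$. There are weights $v^{(0)},\dots,v^{(J-1)}$, depending only on the region's field, such that
$$E[v^{(l)}(F)]=\int(\lambda_{u_{l+1}}-\lambda_{u_l})F,\qquad|v_x^{(l)}|\le CN^{-1}\Lambda_{u_l}(W(x)),$$
and, for all $l_0\ge0$,
\begin{equation}\label{e:chain}
E\Big(\sum_{l_0\le l<J}\|v^{(l)}\|\Big)^2\le C\sum_{l_0\le l<J}u_l^{2\nu+p-k}+\frac C{Nu_J^k}.
\end{equation}
\end{lem}
\emph{Proof.} Let $\rho_l$ be the smallest multiple of $1/q$ that is at least $C_0u_l$. Then $\rho_l\le2C_0u_l\le1/2$. Pair each $x\in\X$ with the unit $y_l(x)\in\X$ obtained by adding $\rho_l$ to $x_1$ if $x_1<1/2$, and by subtracting it otherwise. For each $l$, a unit belongs to at most three pairs. Let
$$\pi_l(w',w'')=\int K_{w,u_{l+1}}(w')K_{w,u_l}(w'')\,\lambda(dw).$$
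The marginals of $\pi_l$ are $\lambda_{u_{l+1}}$ and $\lambda_{u_l}$. By \eqref{e:smooth},
$$|\pi_l(w',w'')|\le Cu_l^{-k-1}\min\{\Lambda_{u_l}(w'),\Lambda_{u_l}(w'')\}.$$
On the support of $\pi_l$, $w'$ and $w''$ belong to $\W$ and $|w'-w''|\le2u_l\,\mathrm{diam}(\W)\le\rho_l/M$. So $f_{xy}\ge cu_l^{-k-1}$ there, for $y=y_l(x)$. With that $y$, set
$$\beta_{lx}=\frac1N\,\frac{\pi_l(W(x),W(y))}{f_{xy}(W(x),W(y))},\qquad v^{(l)}=\sum_x\beta_{lx}(\one_x-\one_{y_l(x)}).$$
Then $E[v^{(l)}(F)]=\iint\pi_l(w',w'')\{F(w')-F(w'')\}dw'dw''$, which is the first claim. The second follows from $|\beta_{lx}|\le CN^{-1}\min\{\Lambda_{u_l}(W(x)),\Lambda_{u_l}(W(y))\}$.

That bound also gives $\|v^{(l)}\|_\nu\le Cu_l^\nu X_l$, with $X_l=N^{-1}\sum_x\Lambda_{u_l}(W(x))$. For $l\le l'$, apply \eqref{e:two} with $F=\Lambda_{u_{l'}}$ and $u=u_l$, bound the term $j=k-1$ by a multiple of the term $j=k$, and use \eqref{e:sum}. As $Nu_l^p\ge1$, we get $E[X_lX_{l'}]\le C\Psi_k(u_l)\le Cu_l^{p-k}$. Since $\nu>0$, $\sum_{l'\ge l}u_{l'}^\nu\le Cu_l^\nu$. Therefore
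$$E\Big(\sum_{l_0\le l<J}u_l^\nu X_l\Big)^2\le C\sum_{l_0\le l<J}u_l^{2\nu+p-k}.$$
Finally, $E|v^{(l)}|^2\le C/(Nu_l^k)$, so $E(\sum_l|v^{(l)}|)^2\le C/(Nu_J^k)$ by Minkowski's inequality. $\Box$

\medskip
Now let $h=u_J$ be the largest $u_l$ not exceeding $r^{1/s}$. As $r\le2$, $h$ is of order $r^{1/s}$. If $k>p$, $\nu>0$ and $h\ge1/q$, let $v$ be the weights of Lemma \ref{l:direct} at scale $u_0$ plus $\sum_{l<J}v^{(l)}$. Otherwise, let $v$ be the weights of Lemma \ref{l:direct} at scale $h$. In both cases $E[v(F)]=\int\lambda_hF$. Call the summands of $v$ its \emph{pieces}. They have the following property:
\begin{quote}
(P) Each piece has a scale $u\in(0,1]$, and its entries are bounded by $CN^{-1}\Lambda_u(W(x))$. For all $b\le1$, at most $C\log(e/b)$ pieces have a scale $u\ge b$. The sum of the norms $\|\cdot\|$ of the pieces has a second moment of at most $Cmr^2$.
\end{quote}
Only the last sentence needs checking. By \eqref{e:rate}, each of $1$, $(Nh^k)^{-1}$ and $h^{-a}$ is at most $Cmr^2$. If $k=p+2\nu>p$, so is $J$, because $J\le C\log m$. With \eqref{e:chain}, this covers the first construction. In the second, the remaining term $h^{p-k}$ of $\Psi_k(h)$ is at most $1$ if $k\le p$, equals $h^{-a}$ if $k>p$ and $\nu=0$, and is at most $(Nh^k)^{-1}$ if $h<1/q$.

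\subsection*{A.4 Balance in the sample}

We use tensor-product wavelets on $\W$ with boundary correction and regularity greater than $s$ (Cohen, Daubechies and Vial, 1993; Gin\'e and Nickl, 2016, Section 4.3). After rescaling, they form families $\mathcal C_b$, indexed by dyadic numbers $b\le1$, with these properties. Each $\chi\in\mathcal C_b$ is bounded by $C$, is $C/b$-Lipschitz, and has a support of diameter at most $Cb$. A ball of radius $b$ meets at most $C$ of those supports. Every $F\in\G$ has the uniformly convergent expansion
\begin{equation}\label{e:wav}
F=\sum_b\sum_{\chi\in\mathcal C_b}F_\chi\,\chi,\qquad F_\chi=b^{-k-1}\int_\W F\chi,\qquad|F_\chi|\le Cb^s.
\end{equation}
Let $v_i$ be the weights $v$ in region $i$, and let
$$\D(F)=\frac1m\sum_i\{v_i(F)-E[v(F)]\}-\{\widehat\lambda(F)-\lambda(F)\}.$$
The next lemma adapts the multiscale argument used for empirical Wasserstein distances, see e.g.\ Weed and Bach (2019).

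\begin{lem}\label{l:bal}
If $v$ satisfies (P), there is a constant $\tau>0$ such that, for all $b$,
$$b^s\sum_{\chi\in\mathcal C_b}E|\D(\chi)|\le Cb^\tau r.$$
\end{lem}
\emph{Proof.} The centered average of $m$ independent copies of a variable $X$ has mean absolute value at most $\min\{2E|X|,(EX^2/m)^{1/2}\}$. We apply this separately to fine and coarse pieces.

Let $v'$ be the sum of the pieces with scale $u<b$. It only weights units whose last $k-1$ treatment changes are in $[-b,b]$. So $v'(\chi)=0$ except for $\chi$ in a fixed subset of $\mathcal C_b$ with at most $Cb^{-2}$ elements. Applying \eqref{e:lip} to the functions $\sum_\chi\pm\chi$ gives $\sum_\chi|v'(\chi)|\le Cb^{-\nu}\|v'\|_\nu$. By the Cauchy-Schwarz inequality and (P), the contribution of $v'$ to $\sum_\chi E|\D(\chi)|$ is at most
$$Cm^{-1/2}b^{-1}\Big(E\sum_\chi v'(\chi)^2\Big)^{1/2}\le Cb^{-1-\nu}r.$$
Each region's term in $\widehat\lambda$ is a measure of total variation at most two, carried by the two-dimensional slice of $\W$. By the same argument, $\widehat\lambda-\lambda$ contributes at most $Cb^{-1}m^{-1/2}$.

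Now let $v''$ be a piece with scale $u\ge b$. For $\chi\in\mathcal C_b$ with support $Q$, we have $|v''(\chi)|\le C\Lambda_\chi X_\chi$, where
$$\Lambda_\chi=b^{k+1}\sup_Q\Lambda_u,\qquad X_\chi=\frac1N\sum_xb^{-k-1}1\{W(x)\in Q\}.$$
At most $Cu^jb^{-k-1}$ supports meet $\{H_{j,u}>0\}$, so $\sum_\chi\Lambda_\chi\le C$. Also $EX_\chi\le C$, and $EX_\chi^2\le C\Psi_{k+1}(b)\log(e/b)$ by \eqref{e:two}-\eqref{e:sum}. Let $k'=\max(k+1-p,0)$. The contribution of $v''$ is at most
$$C\log(e/b)\min\Big\{1,\Big(\frac1{nb^{k+1}}+\frac1{mb^{k'}}\Big)^{1/2}\Big\}\le C\log(e/b)\Big\{(nb^{k+1})^{-\frac s{2s+k}}+(mb^{k'})^{-\frac s{2s+a}}\Big\},$$
because $\min(1,z^{1/2})\le z^\kappa$ for $0<\kappa\le1/2$. This is at most $Crb^{-s'}\log(e/b)$, where
$$s'=s\max\Big\{\frac{k+1}{2s+k},\frac{k'}{2s+a}\Big\}.$$
We have $s'<s$, since $k'\le a+1+2\nu<a+2s$. There are at most $C\log(e/b)$ such pieces. The lemma follows with $\tau=\min\{s-1-\nu,(s-s')/2\}$. $\Box$

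\subsection*{A.5 Proof of Point 1}

Let $\omega_i^*=v_i/m$. By \eqref{e:smooth}, \eqref{e:wav} and Lemma \ref{l:bal}, $E[B(\omega^*)]\le Ch^s+C\sum_bb^\tau r\le Cr$. By (P), $E[V(\omega^*)]\le Cr$. Hence $E[B(\widehat\omega)+V(\widehat\omega)]\le Cr$. Now,
$$\sum_{i,x}\widehat\omega_{ix}R_i(x)-\theta\widehat\mu=\Big\{\sum_i\widehat\omega_i(g)-\widehat\lambda(g)\Big\}+\sum_{i,x}\widehat\omega_{ix}\{\eta_i(x)+\varepsilon_i(x)\}+\{\widehat\lambda(g)-\theta\widehat\mu\}.$$
The first term is bounded by $MB(\widehat\omega)$. Given the fields, the second is a sum of independent centered regional terms, with standard deviation at most $CV(\widehat\omega)$ by \eqref{e:noise}. The third is an average of $m$ bounded, centered, independent variables. So the left-hand side has mean absolute value at most $Cr$. Finally, $\mu\ge c$ by Assumption \ref{h:field}, and $P(\widehat\mu<\mu/2)\le C/m$ by Chebyshev's inequality. Markov's inequality completes the proof. $\Box$

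\subsection*{A.6 Proof of Point 2}

Let $\phi:\R^k\to[0,1]$ be smooth, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$. Let $g_u(d,z)=\psi(d)\phi(z/u)$. Its derivatives up to order $s$ are bounded by $Cu^{-s}$. Since $Z_1$ has a bounded density, $|\lambda(g_u)+\bar E[S\psi(D_1)]|\le Cu$. Changing the sign of $\psi$ if needed, there is a constant $\bar u\in(0,1]$ such that
\begin{equation}\label{e:sep}
\lambda(g_u)/\mu\ge1/(2M)\qquad\text{for all }u\le\bar u.
\end{equation}
We build three pairs $(P_0,P_1)$. In each, $g=0$ under $P_0$, and the shocks have the same law under $P_0$ and $P_1$. The variables $\xi$ and $\xi_u$ are independent standard normals, drawn in each region independently of the field. The constant $c_0$ is small enough for the bounds on the shocks to hold. The constant $c_1$ is then small enough for $g/M$ to be in $\G$ and for the Kullback-Leibler divergence, denoted KL, to be at most $\delta^2$. Pinsker's inequality then bounds the total variation distance by $\delta$.

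\medskip
\emph{(a) Idiosyncratic shocks.} Let $\eta=0$, $\varepsilon(x)\sim\mathcal N(0,c_0^2)$ and $u=\bar un^{-1/(2s+k)}$. Under $P_1$, let $g=c_1\delta u^sg_u$. As $P(|Z(x)|\le u)\le Cu^k$, $\mathrm{KL}\le Cc_1^2\delta^2nu^{2s+k}\le Cc_1^2\delta^2$. By \eqref{e:sep}, $\theta\ge c\delta n^{-s/(2s+k)}$.

\medskip
\emph{(b) A linear model.} Let $\varepsilon=0$ and $\eta(x)=c_0\xi Z_1(x)$. Under $P_1$, let $g(d,z)=\theta z_1$ with $\theta=c_1\delta m^{-1/2}$. A region reveals at most $\theta+c_0\xi$, so $\mathrm{KL}\le Cc_1^2\delta^2$.

\medskip
\emph{(c) Shocks at several scales.} Let $\mathcal U$ be a finite subset of $\{2^{-l}\bar u:l\ge0\}$, with a single element if $\nu=0$. Let $\varepsilon=0$ and
$$\eta(x)=c_0\sum_{u\in\mathcal U}u^\nu\xi_u\,g_u(W(x)).$$
Under $P_1$, let $g=A\sum_{u\in\mathcal U}g_u$, for some $A>0$.

We first check Assumption \ref{h:out}. Given the field, $\eta$ is Gaussian, so it suffices to bound second moments. Its variance is at most $c_0^2\sum_uu^{2\nu}\le Cc_0^2$. For increments, let $\rho=|z-z'|>0$. Then
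$$\sum_{u\in\mathcal U}u^{2\nu}|\phi(z/u)-\phi(z'/u)|^2\le\sum_{u\le\rho}u^{2\nu}+\rho^{2\nu-2}\sum_{u>\rho}|u\phi(z/u)-u\phi(z'/u)|^2\le C\rho^{2\nu}.$$
The last step holds because the gradients of the functions $z\mapsto u\phi(z/u)$ are uniformly bounded and vanish outside the disjoint sets $\{u/2<|z|<u\}$. So these functions form a $C$-Lipschitz map into $\R^{\mathcal U}$. As $\psi$ and $W$ are bounded and Lipschitz, $\|\eta(x)-\eta(y)\|_4\le Cc_0|x-y|^\nu$.

Next, $R(x)=\sum_u(A+c_0u^\nu\xi_u)g_u(W(x))$ under $P_1$, and the same holds with $A=0$ under $P_0$. Given the field, a region's outcomes depend only on those variables $A+c_0u^\nu\xi_u$ for which $\min_x|Z(x)|\le u$. That event implies $|Z(y)|\le(1+M)u$ at one of the $Cu^{-p}$ points $y$ of a $u$-net of $[0,1]^p$. Its probability is thus at most $Cu^{k-p}$. By the data-processing inequality,
$$\mathrm{KL}\le CmA^2\sum_{u\in\mathcal U}u^{k-p-2\nu}.$$
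If $k>p+2\nu$, take a single $u$ of order $m^{-1/(2s+a)}$ and $A=c_1\delta u^s$. Then $\mathrm{KL}\le Cc_1^2\delta^2$ and $\theta\ge c\delta m^{-s/(2s+a)}$. If $k=p+2\nu$ and $\nu>0$, take the $J=\lceil(\log_2m)/(2s)\rceil$ largest scales and $A=c_1\delta(mJ)^{-1/2}$. Then $\mathrm{KL}\le Cc_1^2\delta^2$, and the derivatives of $g$ are bounded by $CA2^{Js}\le Cc_1$. By \eqref{e:sep}, $\theta\ge cAJ\ge c\delta(\log m/m)^{1/2}$.

\medskip
The pair with the largest $\theta$ proves Point 2. $\Box$

\medskip
These laws are compatible with CDV's potential-outcome model, and the other outcomes carry no further information. For the WAOSS, take $Y_1(d)=0$ and $Y_2(d)=g(D_1,d-D_1)+\eta+\varepsilon$. These are static and Lipschitz, and satisfy parallel trends. For the placebo, take $Y_0(d)=0$ and $Y_1(d)=Y_2(d)=R$. Trends are then parallel in all periods under $P_0$.

\section*{Appendix B: other proofs}

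\subsection*{B.1 Corollary \ref{c:conj}}

The ratio in Point 1 is of order $(n^{-1/3}+m^{-1/2})/(n^{-2/5}+m^{-1/2})$. It diverges if and only if $m^{1/2}n^{-1/3}=(\sqrt m/N)^{1/3}$ does.

For Point 2, take $g$ and $\varepsilon$ from construction (a) with $k=2$, and let $b=g(W\sw)$. The first model is
$$Y_0(d)=0,\qquad Y_1(d)=\varepsilon,\qquad Y_2(d)=\varepsilon+g(D_1,d-D_1,0).$$
Its trends are parallel, and its WAOSS is $\lambda(g)/\mu\ge c\delta n^{-1/3}$. The second is
$$Y_0(d)=\frac{g(W)-b}{Z_2}(d-D_0),\qquad Y_1(d)=g(W)+\varepsilon,\qquad Y_2(d)=Y_1(d)+b.$$
Its slopes are bounded, its WAOSS is zero, and $E[Y_t(D_1)-Y_{t-1}(D_1)|W]=b$ for $t=1,2$. In both models $Y_0=0$ and $\Delta Y_2=b$. The laws of $(W,\Delta Y_1)$ are those of construction (a). $\Box$

\subsection*{B.2 Theorem \ref{t:clt}}

Here $r$ is of order $m^{-1/2}$. We first find weights $\omega$ such that, for some $\gamma'>0$,
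\begin{equation}\label{e:goal}
V(\omega)=O_P(m^{-1/2}),\qquad B(\omega)+\max_i\|\omega_i\|=O_P(m^{-1/2-\gamma'}).
\end{equation}
Build $v$ as in Section A.3, but with $h$ of order $m^{-1/(2s)-\gamma/(2k)}$. Then $h^s\le Cm^{-1/2-s\gamma/(2k)}$ and $(Nh^k)^{-1}\le Cm^{-\gamma/2}$. If $k>p$, the latter implies $h\ge1/q$ for large $m$, so the chain is used. In all cases (P) holds. Let $\omega_i^*=v_i/m$, so that $V(\omega^*)=O_P(m^{-1/2})$.

If $k\le p$, $\|v\|\le C$ by Lemma \ref{l:direct}. If $k>p$, the pieces with scale at least $m^{-1/(4k)}$ have total norm at most $Cm^{1/4}$. By \eqref{e:chain}, the sum $v'$ of the other pieces satisfies $E\|v'\|^2\le Cm^{-2\gamma'}$ for some $\gamma'\in(0,1/4]$. So $\max_i\|v_i'\|\le(\sum_i\|v_i'\|^2)^{1/2}=O_P(m^{1/2-\gamma'})$. In both cases $\max_i\|\omega_i^*\|$ is as required.

It remains to reduce the bias. Let $b_0=m^{-\gamma_0}$, with $\gamma_0=1/\{2(k+3)(s+k+2)\}$, and let
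$$\varphi=\sum_{b\ge b_0}\sum_{\chi\in\mathcal C_b}b^{-k-1}\D(\chi)\,\chi.$$
By \eqref{e:wav} and Lemma \ref{l:bal},
$$\sup_{F\in\G}\Big|\D(F)-\int_\W\varphi F\Big|=O_P(b_0^\tau m^{-1/2}).$$
By the same lemma, the supremum norm and the Lipschitz constant of $\varphi$ are $O_P(\Gamma)$, where $\Gamma=m^{-1/2}b_0^{-s-k-2}=m^{-1/2+1/(2k+6)}$. Fix $x_0\in\X$. Define $\omega$ by subtracting $m^{-1}(\varphi/f_{x_0})(W_i(x_0))$ from $\omega^*_{ix_0}$ whenever $W_i(x_0)\in\W$. This changes $\max_i\|\omega_i\|$ by $O_P(\Gamma/m)$ and $V$ by $O_P(\Gamma/\sqrt m)$.

Uniformly over functions $F$ that are bounded by one and $1$-Lipschitz on $\W$,
$$\frac1m\sum_{i:W_i(x_0)\in\W}\frac{F(W_i(x_0))}{f_{x_0}(W_i(x_0))}-\int_\W F=O_P(m^{-1/(k+3)}).$$
Indeed, replacing $F$ by a constant on each cell of a grid of mesh $\rho$ bounds the expected supremum by $C\rho+C(m\rho^{k+1})^{-1/2}$, and we take $\rho=m^{-1/(k+3)}$. Applying this to the functions $\varphi F$, $F\in\G$, we obtain
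$$B(\omega)\le Ch^s+O_P(b_0^\tau m^{-1/2})+O_P(\Gamma m^{-1/(k+3)}).$$
This proves \eqref{e:goal}, after decreasing $\gamma'$ if needed.

By \eqref{e:goal}, the minimum defining $\widetilde\omega$ is $O_P(1/m)$. So $V(\widetilde\omega)=O_P(m^{-1/2})$, while $B(\widetilde\omega)$ and $\max_i\|\widetilde\omega_i\|$ are $o_P(m^{-1/2})$. Let $U_i=\sum_x\widetilde\omega_{ix}\{\eta_i(x)+\varepsilon_i(x)\}$. Then
$$\widehat\mu(\widetilde\theta-\theta_m)=\sum_iU_i+o_P(m^{-1/2}).$$
Given the fields, the $U_i$ are independent and centered. By \eqref{e:noise}, $\sigma_m^2=O_P(1/m)$, and the sum of their conditional fourth moments is at most $CV(\widetilde\omega)^2\max_i\|\widetilde\omega_i\|^2=o_P(m^{-2})$. This is $o_P(\sigma_m^4)$ under the non-degeneracy condition. Lyapunov's theorem, applied conditionally, gives $\sum_iU_i/\sigma_m\to\mathcal N(0,1)$ in distribution. Chebyshev's inequality gives $\sum_iU_i^2/\sigma_m^2\to1$ in probability. By \eqref{e:lip} with $b=1$,
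$$\Big|\widehat\sigma-\Big(\sum_iU_i^2\Big)^{1/2}\Big|\le\Big(\sum_i\widetilde\omega_i(\widehat g-g)^2\Big)^{1/2}=o_P(1)V(\widetilde\omega).$$
The limit follows from Slutsky's lemma.

For the last statement, note that $F(d,z)=z_1$ belongs to $\G$ and $\widehat\lambda(F)=\widehat\mu$. Hence
$$m\sigma_m^2\ge m\mathrm{Var}(\xi)\sum_i\widetilde\omega_i(F)^2\ge\mathrm{Var}(\xi)\Big(\sum_i\widetilde\omega_i(F)\Big)^2=\mathrm{Var}(\xi)\mu^2+o_P(1).\ \Box$$

\subsection*{B.3 Theorem \ref{t:het}}

Let $h=m^{-1/2}$. Let $\omega$ minimize $B^2+V^2$ among the weights that vanish unless $|Z_k|\le h$. If $k=1$, replace $\widehat\lambda$ in $B$ by the sample counterpart of $\lambda^k$.

Take the weights of Lemma \ref{l:direct} at scale $h$, keeping only $v^k$ if $k=1$. They satisfy the support restriction. They also satisfy (P), because $\Psi_k(h)\le C$ and $r$ is of order $m^{-1/2}$. The proof of Lemma \ref{l:bal} applies unchanged to $\lambda^k$ alone. As in Section A.5, $B(\omega)+V(\omega)=O_P(m^{-1/2})$. Hence $\sum_{i,x}\omega_{ix}R_i^*(x)$ is within $O_P(m^{-1/2})$ of $\lambda^k(g)$ if $k=1$, and of $\lambda(g)$ if $k=2$.

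With $\nu=0$ we have $|v|_1\le2\|v\|_\nu$, so $\sum_{i,x}|\omega_{ix}|\le2\sqrt mV(\omega)=O_P(1)$. Since $|R-R^*|\le\overline Y|Z_k|$, replacing $R^*$ by the observed $R$ changes the weighted sum by $O_P(h)$. For $k=2$, the estimator $\sum_{i,x}\omega_{ix}R_i(x)/\widehat\mu$ therefore has error $O_P(m^{-1/2})$. For $k=1$, parallel trends implies that the WAOSS equals $\{\bar E[SR]-\lambda^k(g)\}/\mu$. The estimator
$$\frac1{\widehat\mu}\sum_{i,x}\Big(\frac{S_i(x)}n-\omega_{ix}\Big)R_i(x)$$
then has error $O_P(m^{-1/2})$ as well. $\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T.\ and M.\ Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item Bosq, D.\ (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. \emph{Annals of Statistics} 25, 982--1000.
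\item Cai, T.\ and M.\ Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Annals of Statistics} 39, 2330--2355.
\item Castellana, J.\ and M.\ Leadbetter (1986). On smoothed probability density estimation for stationary processes. \emph{Stochastic Processes and their Applications} 21, 179--193.
\item Chen, Y., H.\ Jin and Y.\ Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.
\item Cohen, A., I.\ Daubechies and P.\ Vial (1993). Wavelets on the interval and fast wavelet transforms. \emph{Applied and Computational Harmonic Analysis} 1, 54--81.
\item de Chaisemartin, C., X.\ D'Haultf\oe{}uille, F.\ Pasquier, D.\ Sow and G.\ Vazquez-Bare (2026). Difference-in-differences for continuous treatments and instruments with stayers. arXiv:2201.06898.
\item de Chaisemartin, C., X.\ D'Haultf\oe{}uille and G.\ Vazquez-Bare (2024). Difference-in-difference estimators with continuous treatments and no stayers. \emph{AEA Papers and Proceedings} 114, 610--613.
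\item Desch\^enes, O.\ and M.\ Greenstone (2012). The economic impacts of climate change: evidence from agricultural output and random fluctuations in weather: reply. \emph{American Economic Review} 102, 3761--3773.
\item Dette, H.\ and Q.\ Hu (2026). Mean estimation in spatial functional data. arXiv:2610.31949.
\item Donoho, D.\ (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
\item Druckenmiller, H.\ and S.\ Hsiang (2018). Accounting for unobservable heterogeneity in cross section using spatial first differences. NBER Working Paper 25177.
\item Giles, M.\ (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.
\item Gin\'e, E.\ and R.\ Nickl (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
\item Graham, B.\ and J.\ Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.
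\item Sasaki, Y.\ and T.\ Ura (2021). Slow movers in panel data. arXiv:2110.12041.
\item Shimizu, Y.\ (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.
\item Sk\"old, M.\ and O.\ H\"ossjer (1999). On the asymptotic variance of the continuous-time kernel density estimator. \emph{Statistics and Probability Letters} 44, 97--106.
\item Stone, C.\ (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.
\item Weed, J.\ and F.\ Bach (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2620--2648.
\end{list}

\end{document}
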